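# A Short Proof That Diffusion Parameter Estimation from a Single Snapshot Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An epidemic on a graph is often observed only once, so its infection and recovery rates must be estimated from a single snapshot. Qiu et al. (KDD 2023) proved that maximum likelihood estimation (MLE) of these rates is NP-hard. Their proof locates the maximizer of the likelihood to exponential precision. In this paper, we give a short proof that only decides whether the maximizer is large or small. We add to a Dominating Set instance a *hub* with many uninfected leaves. If no small dominating set exists, the hub must be a source, and its leaves force the estimated infection rate toward zero. Otherwise, the estimate stays above an explicit threshold. The result is also stronger: it holds for every fixed relative error tolerance and for uniformly random sources. We further give short proofs of the three companion theorems of Qiu et al., including the stability of posterior expected hitting times.

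## 1 Introduction

Reconstructing the past of a diffusion process requires its infection and recovery rates, which are seldom known. Qiu, Wang, Ying, Poor, Zhang, and Tong [1] studied the setting where only the final snapshot is available. Their analysis rests on a hardness result, Theorem 2 of [1]: computing the maximum likelihood rates is NP-hard. This is the first result announced in their abstract and the one with the longest proof, and we treat it as the main theorem. It motivates their use of posterior expected hitting times. They call the stability of these quantities (their Theorem 4) their key result, so we reprove it as well.

To our knowledge, the only existing proof of the hardness result is the original one. It recovers the domination number of a graph from the numerical value of the maximizer, which creates two difficulties. **(i) Competing terms.** Dominating sets of all sizes contribute to the likelihood. The larger ones are suppressed by exponentially small initial probabilities, and a second-derivative estimate then establishes unimodality. **(ii) Exponential precision.** The maximizer is bracketed between two exponentially close points. This takes an auxiliary inequality, several long estimates, and an exponentially small error tolerance.

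We remove the first difficulty by fixing the number of sources, and the second by asking a yes-or-no question. The main contributions are:

- **A simpler proof.** After writing down the likelihood, we need one counting bound and one monotonicity observation. The only external result used is the NP-hardness of Dominating Set.
- **A stronger statement.** Hardness holds for every fixed tolerance $0<\epsilon<1$ and for uniformly random sources. The same instance shows that the probability of a snapshot is hard to approximate.
- **Sensitivity and stability.** Both follow in a few lines from an exact factorization, which also gives an explicit stability bound for rates that are not small.

## 2 Problem Definition

In this section, we fix the notation and state the two computational problems, following [1].

### 2.1 Preliminaries

Let $(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes and $m$ edges. At each time $t=0,\dots,T$, a node $u$ has a state $y_{t,u}\in\{\mathtt S,\mathtt I,\mathtt R\}$ (susceptible, infected, recovered). The vector $\boldsymbol y_t$ is a *snapshot*, and $\boldsymbol Y=(\boldsymbol y_0,\dots,\boldsymbol y_T)$ is a *history*. We write $n^{\mathtt I}(\boldsymbol y_t)$ and $n^{\mathtt R}(\boldsymbol y_t)$ for the numbers of infected and recovered nodes, and $n^{\mathtt{IR}}(\boldsymbol y_t)$ for their sum.

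The SIR model $P_{\boldsymbol\beta}$ is defined in Appendix A. We abbreviate its infection and recovery rates as
$$\boldsymbol\beta=(\beta^{\mathtt I},\beta^{\mathtt R})=(x,\rho)\in(0,1)^2 .$$
A history or snapshot is *possible* if it has positive probability. This property does not depend on $\boldsymbol\beta$.

The initial distribution $P[\boldsymbol y_0]$ does not depend on $\boldsymbol\beta$ either. The nodes infected at time $0$ are the *sources*. We say that the sources are *uniform* if they form a uniformly random set of a given size $s$ and all other nodes are susceptible. Each possible $\boldsymbol y_0$ then has probability $1/\binom ns$, which is computable in polynomial time.

The *hitting times* $h_u^{\mathtt I}(\boldsymbol Y)$ and $h_u^{\mathtt R}(\boldsymbol Y)$ are the first times at which $y_{t,u}\in\{\mathtt I,\mathtt R\}$ and $y_{t,u}=\mathtt R$, respectively. Each equals $T+1$ if no such time exists.

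### 2.2 Problem Statement

Both problems take a graph, a timespan $T$, a snapshot $\boldsymbol y_T$, an initial distribution, and a tolerance $0<\epsilon<1$.

**Problem 1 (Snapshot probability).** *Given also $\boldsymbol\beta$, output a number $p$ with $(1-\epsilon)P_{\boldsymbol\beta}[\boldsymbol y_T]<p<(1+\epsilon)P_{\boldsymbol\beta}[\boldsymbol y_T]$.*

**Problem 2 (Diffusion parameter MLE).** *Output $\widehat{\boldsymbol\beta}$ such that $(1-\epsilon)\boldsymbol\beta^*<\widehat{\boldsymbol\beta}<(1+\epsilon)\boldsymbol\beta^*$ coordinatewise for some $\boldsymbol\beta^*\in\operatorname{argmax}_{\boldsymbol\beta}P_{\boldsymbol\beta}[\boldsymbol y_T]$.*

## 3 Revisiting Diffusion Parameter MLE

In this section, we state the hardness results and explain the idea behind them. Each of Theorems 1–4 in this paper implies the theorem with the same number in [1]. All proofs are in Appendix B.

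### 3.1 NP-Hardness for Every Tolerance

We begin with the problem of evaluating the likelihood.

**Theorem 1 (NP-hardness of snapshot probability).** *Under the SIR model, Problem 1 is NP-hard for every fixed $0<\epsilon<1$, even with $T=1$, $\boldsymbol\beta=(\frac12,\frac12)$, and uniform sources.*

Theorem 1 does not exclude an algorithm that finds the maximizer without evaluating the likelihood. The main theorem does, unless $\mathrm P=\mathrm{NP}$.

**Theorem 2 (NP-hardness of diffusion parameter MLE).** *Under the SIR model, Problem 2 is NP-hard for every fixed $0<\epsilon<1$, even with $T=1$ and uniform sources. This holds whether $\boldsymbol\beta$ ranges over $(0,1)^2$ or over $[0,1]^2$.*

In the reduction of [1], the initial distribution is supported on dominating sets and is specified only up to a normalizing constant. In Theorem 2, it is explicitly normalized and does not depend on the edges at all.

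### 3.2 The Hub Construction

Suppose that $k$ sources infect a whole graph $G$ in one step. Then they form a dominating set of $G$, as observed in [1]. Now add a hub adjacent to every node of $G$. Making the hub a source always explains the infections, so the snapshot is possible for every $G$.

We make this explanation costly by attaching to the hub $M$ leaves that remain susceptible. A hub that is a source has failed $M$ times to transmit, which contributes a factor $(1-x)^M$.

If $G$ has no dominating set of size $k$, every explanation carries this factor, and the maximizing $x$ is of order at most $1/M$. If $G$ has one, the maximum likelihood has a lower bound independent of $M$, and a very small $x$ cannot attain it. Taking $M$ large separates the two cases.

## 4 Revisiting Sensitivity and Stability

In this section, we turn to the effect of an error in $\boldsymbol\beta$. The graph, the timespan, and the initial distribution are arbitrary but fixed. Denote the numbers of infections and recoveries in a history by
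$$i(\boldsymbol Y):=n^{\mathtt{IR}}(\boldsymbol y_T)-n^{\mathtt{IR}}(\boldsymbol y_0),\qquad j(\boldsymbol Y):=n^{\mathtt R}(\boldsymbol y_T)-n^{\mathtt R}(\boldsymbol y_0).$$

**Theorem 3 (Sensitivity of the likelihood).** *For every possible history $\boldsymbol Y$, as $\boldsymbol\beta\searrow\boldsymbol 0$,*
$$\partial_xP_{\boldsymbol\beta}[\boldsymbol Y]=\Theta(1/x)\,P_{\boldsymbol\beta}[\boldsymbol Y]\ \text{ if } i(\boldsymbol Y)>0,\qquad \partial_\rho P_{\boldsymbol\beta}[\boldsymbol Y]=\Theta(1/\rho)\,P_{\boldsymbol\beta}[\boldsymbol Y]\ \text{ if } j(\boldsymbol Y)>0.$$

This sensitivity comes from a factor $x^{i(\boldsymbol Y)}\rho^{j(\boldsymbol Y)}$. As noticed in [1], the factor cancels from the posterior when the initial counts are fixed.

**Theorem 4 (Stability of posterior expected hitting times).** *Suppose that $n^{\mathtt I}(\boldsymbol y_0)$ and $n^{\mathtt R}(\boldsymbol y_0)$ are fixed. Let $\boldsymbol y_T$ be a possible snapshot, let $u$ be a node, and let $h$ be $h_u^{\mathtt I}$ or $h_u^{\mathtt R}$. Then $\nabla_{\boldsymbol\beta}\,\mathbb E_{\boldsymbol\beta}[h\mid\boldsymbol y_T]=O(1)$ as $\boldsymbol\beta\searrow\boldsymbol 0$.*

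The original proof divides the nodes into six classes and tracks an asymptotic expansion for each. We use only the fact that a positive polynomial remains after the cancellation. Bounding its degree also covers large rates, a case that [1] leaves to future work.

**Proposition 5 (Stability at all rates).** *Under the hypotheses of Theorem 4, for all $\boldsymbol\beta\in(0,1)^2$,*
$$\big|\partial_x\mathbb E_{\boldsymbol\beta}[h\mid\boldsymbol y_T]\big|\le\frac{T(T+1)m}{4(1-x)},\qquad \big|\partial_\rho\mathbb E_{\boldsymbol\beta}[h\mid\boldsymbol y_T]\big|\le\frac{T(T+1)n}{4(1-\rho)}.$$

## 5 Related Work

In this section, we review forward and inverse problems on graph diffusion, and then identify the ideas that we borrow.

**Forward problems on graph diffusion.** Computing the probability that a given node becomes infected in an SIR network is NP-hard [2]. Several epidemic forecasting tasks are also intractable, even with known parameters [3].

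**Inverse problems on graph diffusion.** *(1) Sources.* Finding a small set of sources that explains a snapshot is NP-hard in cascade models [4, 5] and in threshold models [6]. *(2) Graphs and histories.* Maximum likelihood reconstruction is NP-hard for the graph of an SIS process [7] and for cascades under pooled testing, even after one step [8]. Recent work [9] simplifies the algorithms for history reconstruction. *(3) Parameters.* The closest work is [1], to which the original forms of Theorems 1–4 are due.

**Borrowed ideas.** From [1] we take the link between one-step diffusion and domination, the use of auxiliary nodes with prescribed final states, and the cancellation behind Theorem 4. Our Lemma 6 is an exact form of their Lemma 8 and is proved from scratch. Universal vertices and pendant leaves are standard devices in reductions. Our contribution is to use them to create a gap in the location of the maximizer. The covariance formula in the proof of Proposition 5 is standard in Bayesian sensitivity analysis; see [10].

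## 6 Conclusion

In this work, we have replaced the precise localization of a maximizer by a gap reduction. This gives a short proof that diffusion parameter MLE is NP-hard, and extends the result to every fixed tolerance and to uniform sources. We have also derived the sensitivity and stability theorems directly from the transition probabilities.

## A Preliminaries on the SIR Model

A susceptible node with $d$ infected neighbors catches the infection with probability
$$1-(1-x)^d=x\,q_d(x),\qquad\text{where } q_d(x):=\sum_{\ell=0}^{d-1}(1-x)^\ell .$$
Thus $q_0=0$, and for $d\ge1$,
$$q_d\text{ is nonincreasing on }[0,1]\quad\text{and}\quad 1\le q_d\le d. \tag{1}$$

Given $\boldsymbol y_t$, the nodes update independently according to Table 1. Hence $P_{\boldsymbol\beta}[\boldsymbol Y]$ is the product of $P[\boldsymbol y_0]$ and one table entry for each node and each step.

**Table 1: Transition probabilities of a node with $d$ infected neighbors.**

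| | to $\mathtt S$ | to $\mathtt I$ | to $\mathtt R$ |
|---|---|---|---|
| from $\mathtt S$ | $(1-x)^d$ | $x\,q_d(x)\,(1-\rho)$ | $x\,q_d(x)\,\rho$ |
| from $\mathtt I$ | $0$ | $1-\rho$ | $\rho$ |
| from $\mathtt R$ | $0$ | $0$ | $1$ |

## B Proofs

We prove Theorem 2 first, since Theorem 1 is a by-product.

### B.1 Proof of Theorem 2

A set of nodes is *dominating* if every node outside it has a neighbor in it. Given a graph $G$ and an integer $1\le k\le|V(G)|$, it is NP-hard to decide whether $G$ has a dominating set of size at most $k$ [11, problem GT2]. Supersets of dominating sets are dominating, so we may ask for size exactly $k$.

*Proof.* We reduce from this problem. Increasing $\epsilon$ only makes Problem 2 easier, so we may assume that $\epsilon$ is rational. Fix an integer $K\ge\frac{1+\epsilon}{1-\epsilon}$, and put
$$N:=|V(G)|+1,\qquad r:=N-k\ge1,\qquad M:=4KN^3,\qquad \tau:=\frac1{4N^2}.$$

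**The instance.** Add to $G$ a hub $z$ adjacent to all of $V(G)$, attach $M$ leaves to $z$, and add an isolated edge $ab$. Let $\mathcal U:=V(G)\cup\{z\}$. Take $T=1$ and $k+1$ uniform sources. In the snapshot $\boldsymbol y_1$, the nodes of $\mathcal U$ are infected, $a$ is recovered, and $b$ and the leaves are susceptible. This instance is built in polynomial time. The edge $ab$ serves only to keep the maximizers off the boundary.

**The likelihood.** Neither $b$ nor a leaf can be a source. Hence $a$ must be a source, because its only neighbor is $b$. The other sources form a $k$-subset $\mathcal D$ of $\mathcal U$. Let $d(u,\mathcal D)$ be the number of neighbors of $u$ in $\mathcal D$. Table 1 gives
$$P_{\boldsymbol\beta}[\boldsymbol y_1]=\binom{N+M+2}{k+1}^{-1}\rho(1-\rho)^N L(x), \tag{2}$$
where
$$L(x):=x^r\sum_{\mathcal D\subseteq\mathcal U,\ |\mathcal D|=k}(1-x)^{1+M\cdot\mathbf 1[z\in\mathcal D]}\prod_{u\in\mathcal U\setminus\mathcal D}q_{d(u,\mathcal D)}(x). \tag{3}$$

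For $0<x<1$, the term of $\mathcal D$ is positive if $z\in\mathcal D$ or $\mathcal D$ is a dominating set of $G$, and it is zero otherwise. So the polynomial (2) is positive on $(0,1)^2$, and it vanishes on the boundary. Therefore maximizers exist, and all of them lie in $(0,1)^2$. Let $(x^*,\rho^*)$ be any maximizer. By (2), $x^*$ maximizes $L$.

**Case 1: $G$ has a dominating set of size $k$.** By (1), this set alone contributes at least $2^{-r-1}\ge4^{-r}$ to $L(\frac12)$. On the other hand, the sum in (3) has $\binom Nr\le N^r$ terms, and each is at most $N^r$. Hence
$$4^{-r}\le L(\tfrac12)\le L(x^*)\le(N^2x^*)^r,$$
which gives $x^*\ge\tau$.

**Case 2: $G$ has no such set.** Then every nonzero term has $z\in\mathcal D$. By (1), $L(x)$ equals $x^r(1-x)^M$ times a positive nonincreasing function on $(0,1)$. Since $x^r(1-x)^M$ is strictly decreasing on $[\frac r{r+M},1]$, we get
$$x^*\le\frac r{r+M}<\frac NM=\frac\tau K.$$

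**Deciding the case.** Let $(\widehat x,\widehat\rho)$ be any valid output for Problem 2. In Case 1, $\widehat x>(1-\epsilon)\tau$. In Case 2, $\widehat x<(1+\epsilon)\tau/K\le(1-\epsilon)\tau$. One comparison therefore decides whether $G$ has a dominating set of size $k$. ∎

### B.2 Proof of Theorem 1

*Proof.* Use the same instance with $\boldsymbol\beta=(\frac12,\frac12)$. By (2), an output for Problem 1 approximates $L(\frac12)>0$ within relative error $\epsilon$, after division by a known constant. In Case 1, $L(\frac12)\ge4^{-r}\ge4^{-N}$.

In Case 2, at most $2^N$ sets $\mathcal D$ contribute to $L(\frac12)$. Each contributes at most $2^{-M}$, because $x\,q_d(x)\le1$. Since $M\ge3N+K$, we get $L(\frac12)\le2^{N-M}\le4^{-N}/K$. Comparing the approximation with $(1-\epsilon)4^{-N}$ decides the case. ∎

### B.3 Proof of Theorem 3

We first record an exact factorization.

**Lemma 6.** *For every possible history $\boldsymbol Y$,*
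$$P_{\boldsymbol\beta}[\boldsymbol Y]=x^{i(\boldsymbol Y)}\rho^{j(\boldsymbol Y)}\,w_{\boldsymbol Y}(x,\rho),$$
*where $w_{\boldsymbol Y}$ is a polynomial that is positive on $[0,1)^2$.*

*Proof.* In the product defining $P_{\boldsymbol\beta}[\boldsymbol Y]$, take out a factor $x$ whenever a node leaves $\mathtt S$, and a factor $\rho$ whenever a node enters $\mathtt R$. These moves are irreversible, so they occur $i(\boldsymbol Y)$ and $j(\boldsymbol Y)$ times. By Table 1, what remains is $P[\boldsymbol y_0]>0$ times a product of factors $1-x$, $1-\rho$, and $q_d(x)$. Here $d\ge1$ because $\boldsymbol Y$ is possible. ∎

*Proof of Theorem 3.* By Lemma 6,
$$\frac{\partial_xP_{\boldsymbol\beta}[\boldsymbol Y]}{P_{\boldsymbol\beta}[\boldsymbol Y]}=\frac{i(\boldsymbol Y)}x+\frac{\partial_xw_{\boldsymbol Y}}{w_{\boldsymbol Y}}.$$
The last term is continuous, and hence bounded, on $[0,\frac12]^2$. The same argument applies to $\rho$. ∎

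### B.4 Proof of Theorem 4

*Proof.* The initial counts are fixed, so all possible histories ending in $\boldsymbol y_T$ have the same $i(\boldsymbol Y)$ and the same $j(\boldsymbol Y)$. With sums taken over these histories, Lemma 6 gives
$$\mathbb E_{\boldsymbol\beta}[h\mid\boldsymbol y_T]=\frac{\sum_{\boldsymbol Y}h(\boldsymbol Y)\,w_{\boldsymbol Y}(x,\rho)}{\sum_{\boldsymbol Y}w_{\boldsymbol Y}(x,\rho)}. \tag{4}$$
This is a ratio of polynomials whose denominator is positive on the compact set $[0,\frac12]^2$. Its gradient is therefore bounded there. ∎

### B.5 Proof of Proposition 5

*Proof.* By the proof of Lemma 6, $w_{\boldsymbol Y}$ is a polynomial in $1-x$ and $1-\rho$ with nonnegative coefficients. Each step raises its degree in $1-x$ by at most the number of $\mathtt S$–$\mathtt I$ edges, and its degree in $1-\rho$ by at most $n$. The two degrees are thus at most $Tm$ and $Tn$.

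The quantity $s(\boldsymbol Y):=-(1-x)\,\partial_xw_{\boldsymbol Y}/w_{\boldsymbol Y}$ is a weighted average of the exponents of $1-x$, so it lies in $[0,Tm]$. Differentiating (4) gives
$$\partial_x\mathbb E_{\boldsymbol\beta}[h\mid\boldsymbol y_T]=-\frac{\operatorname{Cov}_{\boldsymbol\beta}(h,s\mid\boldsymbol y_T)}{1-x}.$$
A random variable with values in $[0,c]$ has standard deviation at most $c/2$. Since $0\le h\le T+1$, the Cauchy–Schwarz inequality bounds the absolute value of the covariance by $T(T+1)m/4$. The proof for $\rho$ is the same, with $Tn$ in place of $Tm$. ∎

## C Limitations & Future Work

Like the original result, Theorem 2 is a worst-case statement. It does not address snapshots that are typical under the model. Our gap is multiplicative, as Problem 2 requires, so the proof does not establish hardness for a constant additive error. The bounds in Proposition 5 grow with the size of the graph, and it would be useful to know when they can be replaced by local quantities.
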